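# A threshold for the randomness of the arrival order in greedy on-line set-covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ausiello, Giannakos and Paschos studied the following rule for unweighted on-line set-covering: when an uncovered element arrives, take the set containing it that covers the most uncovered elements. On $n$ elements its ratio is $\Theta(\sqrt n)$ in the worst order, but only logarithmic in a uniformly random order. We ask how many random bits the order needs for this improvement. The order is drawn from a family of at most $2^H$ orders, and the instance, which may have any number of sets, is chosen knowing the family but not the draw. Ties are broken by a fixed numbering of the sets. For $H=n^h$, we prove that the best family gives expected ratio $n^{(1-h)/2+o(1)}$ if $0\le h<1/2$, and $\Theta(\log n)$ if $h>1/2$. Thus the exponent of the ratio jumps from $1/4$ to $0$ at about $\sqrt n$ bits. The family used above the threshold is not explicit. The lower bound holds for all orders of the family simultaneously and for every way of breaking ties. It uses a set-system that learns the arrival order and stores what it has learned in its uncovered elements.

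# 1 Introduction

An instance of set-covering is a list $\mathcal S=(S_1,\dots,S_m)$ of sets whose union is a ground set $C$ of $n$ elements. One looks for the least number $k^*$ of these sets that cover $C$. The off-line greedy algorithm repeatedly takes a set with the most uncovered elements. It achieves ratio $1+\ln n$ ([9, 12]), which is essentially optimal in polynomial time under a standard complexity assumption ([4]).

In the on-line problem the elements arrive one at a time, and each must be covered on arrival. Ausiello, Giannakos and Paschos ([3], see also [2]) considered a model in which an arriving element comes with the name of a set that has the most uncovered elements among the sets containing it. Their algorithm, LGREEDY, takes the named set whenever the element is uncovered. They proved that its competitive ratio is $\Theta(\sqrt n)$.

The gap between $\sqrt n$ and $\ln n$ is due to the arrival order: in a uniformly random order, the classical greedy analysis applies in expectation. A uniform order, however, contains about $n\log n$ random bits. This leads to the question studied here.

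*How much randomness must the arrival order contain for* LGREEDY *to match the guarantee of the off-line greedy algorithm?*

Let $\rho(n,H)$ be the best expected ratio obtainable by drawing the order uniformly from a family of at most $2^H$ orders. The family is fixed before the instance, the number of sets is unrestricted, and ties go to the set of smallest index. We prove that, for some absolute constants $a,b>0$,

$$\Omega\left(\sqrt{\frac{n}{H\log n}}\right)\le\rho(n,H)\le O\left(\sqrt{\frac{n\log n}{H}}\right)\qquad\text{if } 1\le H\le \frac{a\sqrt n}{\log^{3/2}n},\tag{1}$$

$$\Omega(\log n)\le\rho(n,H)\le \ln n+4\qquad\text{if } H\ge b\sqrt n\,\log^{3/2}n.\tag{2}$$

Extrapolating from (1), one would expect a logarithmic ratio to require almost linearly many bits. Instead, the ratio decreases gradually to about $n^{1/4}$, and then falls to $\Theta(\log n)$ while $H$ grows by a factor of only $O(\log^3 n)$.

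# 2 Preliminaries

In the standard on-line model, an arriving element reveals all the sets containing it. Alon et al. ([1]) obtained ratio $O(\log m\log n)$ for adversarial orders, and Gupta, Kehne and Levin ([5]) obtained $O(\log(mn))$ for uniform orders. An intermediate model gives the algorithm a random sample of the input in advance ([6]). For a sample of density $p$, Hebbar et al. ([7]) achieve $O(\log(1/p)\log m+\log n)$. These bounds depend on $m$, which can be exponential in $n$, whereas the bounds of [3] and ours do not.

We take $C=\{1,\dots,n\}$ with $n\ge2$, and write $\log$ for the binary logarithm. The *gain* of a set is the number of its currently uncovered elements. As in [3], an element is *critical* if it is uncovered when it arrives. For each critical element, LGREEDY takes a set of maximum gain among those containing it. Unless stated otherwise, ties go to the smallest index. Let $k(\mathcal S,\Sigma)$ be the number of sets taken under the order $\Sigma$, and let $\bar k(\mathcal S)$ be its mean over all orders. We use the following bound from [3, Theorem 1], valid for every instance and every order:

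$$k(\mathcal S,\Sigma)\le\sqrt{2nk^*}.\tag{3}$$

If all sets have at most $\Delta$ elements, then $k^*\ge n/\Delta$, and so the ratio is at most $\sqrt{2\Delta}$.

A *family* is a non-empty multiset of orders of $C$. For integers $H\ge1$ and $2\le\Delta\le n$, define

$$\rho(n,\Delta,H)=\min_{|\Pi|\le2^H}\ \max_{\mathcal S}\ \frac1{|\Pi|}\sum_{\Sigma\in\Pi}\frac{k(\mathcal S,\Sigma)}{k^*(\mathcal S)},$$

where $\mathcal S$ ranges over the instances with sets of size at most $\Delta$. Then $\rho(n,H)=\rho(n,n,H)$.

In Section 3 we prove the upper bounds. The threshold has a simple explanation. Ignoring logarithms, $n/s$ random arrivals bring every gain down to $s$, after which a seed of $s$ bits imitates a uniform order. The two amounts balance at $s=\sqrt n$.

In Section 4 we prove the lower bound, which is the main part of the paper. Since LGREEDY remembers only which elements are covered, the instance must both learn the order and record its findings through the greedy choices themselves.

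In Section 5 we consider orders of small entropy, orders of limited independence, and instances with few sets.

The closest earlier question that we know of is due to Kesselheim, Kleinberg and Niazadeh ([10]). They showed that an arrival order of entropy $\Theta(\log\log n)$ is necessary and sufficient for constant success probability in the secretary problem. We know of no such study for set-covering. Our proofs use the sampling argument familiar from Newman's theorem ([13]), the weighted majority method of Littlestone and Warmuth ([11]), and a variant of the tight example of [3]. Our random prefixes play a role similar to the samples of [6, 7].

# 3 Small families of good orders

We begin with the classical greedy analysis, taken in expectation. No novelty is claimed for it.

**Lemma 1.** *If all sets have size at most $\Delta$, then $\bar k(\mathcal S)\le(\ln\Delta+2)k^*$.*

**Proof.** Partition $C$ into classes $C_1,\dots,C_{k^*}$, each contained in a set of an optimal cover. Let $U$ be the set of uncovered elements, and let $\delta(e)$ be the largest gain of a set containing $e$. Then

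$$\sum_{e\in U}\delta(e)\ge\sum_{i=1}^{k^*}|C_i\cap U|^2\ge\frac{|U|^2}{k^*}.\tag{4}$$

No element of $U$ has arrived yet, so in a uniform order the next critical element is uniform in $U$. By (4), the expected number of elements left uncovered after $j$ sets is at most $n(1-1/k^*)^j$. Each of these elements costs at most one more set. Taking $j=\lceil k^*\ln(n/k^*)\rceil$ gives $\bar k(\mathcal S)\le j+k^*$, and the claim follows from $n/k^*\le\Delta$. ∎

For $x\in C^t$ and an order $\Sigma$, let $x\circ\Sigma$ be the order obtained by listing $x$, then $\Sigma$, and keeping only first occurrences. Let $k_x$ be the number of sets taken during $x$, and let $U_x$ be the set left uncovered. Let $\mathcal S_x=(S_1\cap U_x,\dots,S_m\cap U_x)$ be the residual instance. With orders restricted to $U_x$ where necessary,

$$k(\mathcal S,x\circ\Sigma)=k_x+k(\mathcal S_x,\Sigma).\tag{5}$$

If $x$ and $\Sigma$ are uniform and independent, then $x\circ\Sigma$ is uniform by symmetry. Hence

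$$\bar k(\mathcal S)=\mathbb E_x\big[k_x+\bar k(\mathcal S_x)\big].\tag{6}$$

**Theorem 1.** *If $t\ge1$ is an integer and $H\ge t\log n$, then $\rho(n,H)\le\sqrt{2n/t}+\ln n+2$.*

**Proof.** Fix any order $\Sigma$ and take the $n^t$ orders $x\circ\Sigma$ with $x\in C^t$. Let $u_i$ be the expected number of uncovered elements after $i$ entries of $x$. By (4) and convexity,

$$u_{i+1}\le u_i-\frac{u_i^2}{nk^*}.$$

Whenever $u_{i+1}>0$, this gives $1/u_{i+1}\ge1/u_i+1/(nk^*)$. Therefore $u_t\le nk^*/t$.

The optimum of $\mathcal S_x$ is at most $k^*$. By (3) and concavity,

$$\mathbb E_x\,k(\mathcal S_x,\Sigma)\le\sqrt{2k^*u_t}\le k^*\sqrt{2n/t}.$$

Also, $\mathbb E_x\,k_x\le(\ln n+2)k^*$ by (6) and Lemma 1. Now apply (5). ∎

When all sets are small, there are few instances, and one can do much better.

**Lemma 2.** *For every integer $s\ge1$ there is a family $\Pi_s$ of at most $(n+1)^{2s+2}$ orders with the following property. For every instance $\mathcal S$ on a subset of $C$ whose sets have size at most $s$, the mean of $k(\mathcal S,\Sigma)$ over $\Pi_s$ is within $1$ of $\bar k(\mathcal S)$.*

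**Proof.** By the tie-breaking rule, a later copy of a set is never taken. So it suffices to consider lists without repetitions. There are at most $q=(n+1)^s$ possible sets, and hence at most $(q+1)^q\le2^{q^2}$ such lists.

Draw $n^2q^2$ independent uniform orders. Since $0\le k(\mathcal S,\Sigma)\le n$, Hoeffding's inequality ([8]) shows that the property fails for a given list with probability at most $2\exp(-2q^2)$. Finally, $2^{q^2}\cdot2\exp(-2q^2)<1$. ∎

**Theorem 2.** *Let $s=\min\{\Delta,\lceil\sqrt{n\ln n}\,\rceil\}$. There is a family of at most $(n+1)^{4s+2}$ orders over which the mean of $k(\mathcal S,\Sigma)$ is within $2$ of $\bar k(\mathcal S)$, for every instance with sets of size at most $\Delta$. Consequently,*

$$\rho(n,\Delta,H)\le\ln\Delta+4\qquad\text{whenever } H\ge(4s+2)\log(n+1).$$

**Proof.** If $s=\Delta$, use Lemma 2. Otherwise, take the orders $x\circ\Sigma$ with $x\in C^{2s}$ and $\Sigma\in\Pi_s$.

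Let $A_i$ be the set of uncovered elements that lie in a set of gain greater than $s$ after $i$ entries of $x$. Gains never increase, so $A_{i+1}\subseteq A_i$. The next entry belongs to $A_i$ with probability $|A_i|/n$. In that case the set taken has gain greater than $s$, and all its uncovered elements belong to $A_i$. Thus $\mathbb E|A_{i+1}|\le(1-s/n)\,\mathbb E|A_i|$, and

$$\Pr[A_{2s}\ne\emptyset]\le n\exp(-2s^2/n)\le1/n.$$

If $A_{2s}=\emptyset$, then Lemma 2 applies to $\mathcal S_x$. Otherwise, the mean of $k(\mathcal S_x,\Sigma)$ over $\Pi_s$ still differs from $\bar k(\mathcal S_x)$ by at most $n$. By (5) and (6), the total error is at most $1+n\cdot(1/n)=2$. Lemma 1 gives the bound on $\rho$. ∎

Further randomness cannot remove the logarithm, as a small change to the usual bad example for the off-line greedy algorithm shows.

**Proposition 1.** *For every sufficiently large $n$, there is an instance on which* LGREEDY *has ratio $\Omega(\log n)$ in every order.*

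**Proof.** Let $r$ be the largest integer with $3r4^r\le n$. Partition $C$ into blocks $E_1,\dots,E_r$, with $|E_i|=2r4^{r-i+1}$ for $i\ge2$. Then $|E_i|\ge4|E_{i+1}|$ for all $i<r$, and every block has at least $8r$ elements. The instance consists of all sets $E_i\cup\{e\}$ with $e\in C$, together with two complementary sets that split each block as evenly as possible. So $k^*\le2$.

Let $i\le r$, and suppose that the first $i-1$ choices have covered $E_1,\dots,E_{i-1}$ and at most $i-1$ other elements. For the next critical element $e$, the set $E_i\cup\{e\}$ has gain at least $\frac78|E_i|$. Every set not of the form $E_i\cup\{e'\}$ has gain at most $\frac23|E_i|+1<\frac78|E_i|$. By induction, at least $r$ sets are taken. ∎

# 4 A lower bound for every small family of orders

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that the following holds. Let $2\le\Delta\le n$ and*

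$$1\le H\le\gamma\min\left\{\frac{\Delta}{\log^2\Delta},\ \frac{n}{\Delta\log\Delta}\right\}.$$

*For every family $\Pi$ of at most $2^H$ orders, there is an instance with sets of size at most $\Delta$ on which* LGREEDY *takes at least $\gamma\sqrt\Delta\,k^*$ sets, for every order in $\Pi$ and however ties are broken.*

In the tight example of [3], a small set $X$ is covered one element at a time, by sets that owe their gain to a large set $Y$. Shuffling defeats that example, because elements of $Y$ arrive more often and bring in large sets. Our plan is to make those large sets cover the elements outside $X$ that are about to arrive. The instance must therefore predict the order. A third part $M$ of the ground set will serve as its memory.

Let $\alpha$ be the largest power of two with $150\alpha^2\le\Delta$, and put

$$g=\alpha^2,\qquad L=2\log g,\qquad w=gL,\qquad d=18HL,\qquad n_0=10^5gHL.$$

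By taking $\gamma$ small, we may assume that $g$ exceeds any required constant, that $H\le10^{-6}g/L^2$, and that $n\ge n_0$.

It is enough to treat the case $n_0\le n\le2n_0$. Indeed, a larger ground set can be split into parts of such sizes. We then build an instance on each part for the induced orders and take the disjoint union. Both the optimum and the number of sets taken add up over the parts.

From now on, therefore, $n\le g^2/(5L)$, and we have

$$nL<2^L,\qquad L(n/g+2)\le g,\qquad150gd+400g\le n/25.\tag{7}$$

Put each element in $X$ independently with probability $1/\alpha$. In a given order, the expected number of elements of $X$ among the first $Hw$ positions is $\alpha HL$. By the Chernoff bound, the number is less than half of this with probability at most $\exp(-\alpha HL/8)<2^{-H-1}$. Using Markov's inequality for $|X|$, we can therefore fix $X$ so that

$$|X|\le2n/\alpha,\quad\text{and each }\Sigma\in\Pi\text{ has at least }\alpha HL/2\text{ elements of }X\text{ in its first }Hw\text{ positions.}\tag{8}$$

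Split $C\setminus X$ into two sets $Y$ and $M$, each of size at least $n/3$. Give the elements of $M$ the *ranks* $1,\dots,|M|$.

## 4.1 Storing a state in the uncovered elements

We build a rooted tree of depth $d$, whose nodes are the possible states. Each node $v$ has a set $D_v\subseteq M$, which will be the covered part of $M$ in state $v$. At the root, $D_v=\emptyset$.

Let $W_v$ consist of the $400g$ elements of smallest rank in $M\setminus D_v$. Define the *level* and the *nominal size* of $v$ by

$$\ell_v=\left\lceil\frac{\text{largest rank in }W_v}{g}\right\rceil,\qquad s_v=150g-L\ell_v.$$

A node $v$ of depth less than $d$ is expanded in three steps.

1. The set $W_v$ is split into two halves of $200g$ elements.
2. A rule, called the *program*, selects one half $B_v$ and lists at most $nL$ *moves*. A move $\mu$ consists of a set $Q_\mu\subseteq M\setminus D_v$, a non-empty collection $\mathcal Z_\mu$ of subsets of $Y$ of a common size $z_\mu$, and a *penalty* $\lambda_\mu\in\{0,\dots,L-1\}$. We require $|Q_\mu|+z_\mu\le3g$.
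3. Each move receives a *signature* $R_\mu\subseteq B_v\setminus Q_\mu$ of size $s_v-\lambda_\mu-|Q_\mu|-z_\mu$. It leads to a child $v'$ with $D_{v'}=D_v\cup Q_\mu\cup R_\mu$.

The choices of the program at $v$ may depend on the split at $v$, and on the splits, moves and signatures along the path from the root to $v$. They depend on nothing else.

The *sets of the move* $\mu$ are the sets $Q_\mu\cup R_\mu\cup Z$ with $Z\in\mathcal Z_\mu$. We also call them *sets of $v$*. Each has size $s_v-\lambda_\mu$. By (7), all the sets $W_v$ are well defined, and

$$149g\le s_v-L<s_v-\lambda_\mu\le150g,\qquad146g\le|R_\mu|\le150g.\tag{9}$$

**Lemma 3.** *For every program, the splits and signatures can be chosen with the following property. If the covered part of $M$ is exactly $D_v$, then every set of every node $u\ne v$ has gain at most $s_v-L$.*

**Proof.** Choose each split and each signature uniformly, using fresh randomness. For a move $\mu$ at $u$, write $B'_\mu=B_u\setminus Q_\mu$ and $\theta_\mu=|R_\mu|/|B'_\mu|$. By (9),

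$$\theta_\mu\ge0.73,\qquad(1-\theta_\mu)|B'_\mu|=|B'_\mu|-|R_\mu|\ge47g.\tag{10}$$

We ask for two properties.

- **(a)** If the path to $v$ does not use the move $\mu$, then $|R_\mu\cap W_v|$ is within $g$ of $\theta_\mu|B'_\mu\cap W_v|$.
- **(b)** If $v$ is outside the subtree rooted at an internal node $u$, then each half of $W_u$ contains at least $|W_u\setminus W_v|/2-g$ elements outside $W_v$.

In both cases, $W_v$ can be determined before the relevant signature or split is drawn. That draw is a uniform subset of size at most $200g$ of a known set. By Hoeffding's inequality for sampling without replacement ([8]), a given requirement fails with probability at most $2\exp(-2g^2/(200g))=2\exp(-g/100)$.

Identify a node with the sequence of move numbers leading to it. By (7), the number of possible sequences is at most $N=2^{L(d+1)}\le2^{19HL^2}$. Since $HL^2\le10^{-6}g$, we have $N^2\le\exp(g/1000)$. There are at most $2N^2$ requirements, so for large $g$ we can fix choices satisfying all of them.

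We first show that distinct nodes $u,v$ satisfy

$$|W_u\setminus W_v|\ge22g.\tag{11}$$

Since $|W_u|=|W_v|$, the claim is symmetric, and we may assume that $u$ is not an ancestor of $v$. Let $\mu$ be the move leading to $u$. The path to $v$ does not use $\mu$. An element of the parent's set $W$ stays in $W_u$ unless it enters $D_u$, so $W_u\cap B'_\mu=B'_\mu\setminus R_\mu$. By (a) and (10),

$$\begin{aligned}|W_u\triangle W_v|&\ge|R_\mu\cap W_v|+|B'_\mu\setminus(R_\mu\cup W_v)|\\&\ge\theta_\mu|B'_\mu\cap W_v|+(1-\theta_\mu)|B'_\mu\setminus W_v|-2g\\&\ge(1-\theta_\mu)|B'_\mu|-2g\ \ge\ 45g.\end{aligned}$$

This proves (11).

Next, we show that every move $\mu$ at a node $u\ne v$ satisfies

$$|(Q_\mu\cup R_\mu)\cap(W_u\setminus W_v)|\ge6g.\tag{12}$$

Suppose that $v$ descends from $u$ through a move $\mu'$, possibly equal to $\mu$. The signatures $R_\mu$ and $R_{\mu'}$ both lie in $B_u$, so they share at least $2\cdot146g-200g=92g$ elements. These belong to $W_u\cap D_v$, which gives (12).

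Otherwise, (b) and (11) give $|B_u\setminus W_v|\ge10g$. By (a), the left side of (12) is at least

$$|(Q_\mu\cap B_u)\setminus W_v|+\theta_\mu|B'_\mu\setminus W_v|-g\ \ge\ 0.73\,|B_u\setminus W_v|-g\ \ge\ 6g.$$

Finally, assume that the covered part of $M$ is $D_v$, and consider a set of $u\ne v$. If $\ell_u>\ell_v$, even its size is at most $s_v-L$.

If $\ell_u\le\ell_v$, the elements counted in (12) have rank at most $g\ell_v$. Any uncovered one must come after the last element of $W_v$, whose rank exceeds $g(\ell_v-1)$. So at most $g$ of them are uncovered. The set thus has at least $5g$ covered elements, and its gain is at most $145g<s_v-L$. ∎

## 4.2 A program that learns the order

At each node, every $\Sigma\in\Pi$ has a *counter* $c(\Sigma)\in\{0,1,2,\dots\}\cup\{\infty\}$. All counters are $0$ at the root. The *weight* of $\Sigma$ is $2^{-c(\Sigma)}$, and $\Phi$ denotes the total weight. If $c(\Sigma)=c$ is finite, the *window* of $\Sigma$ is the set of elements in its positions $cw+1,\dots,(c+1)w$.

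An element of $Y\cup M$ is *popular* if the orders whose windows contain it have total weight greater than $\Phi/4$. Each window has $w$ elements, so the set $P$ of popular elements satisfies

$$|P|\le4w=4gL.\tag{13}$$

The $d$ internal nodes on a root-to-leaf path form $3H$ *rounds* of $6L$ nodes each. The first $6L-1$ nodes of a round are *sweeping* nodes, and the last is a *listening* node. Counters change only on leaving a listening node, so $P$ is constant during a round. A finite counter will never exceed $3H$, so the windows are well defined.

We describe each move by its sets, with the signature omitted. The part in $M$ is then $Q_\mu$, and the parts in $Y$ form $\mathcal Z_\mu$.

**Sweeping nodes** cover the popular elements. Let $B_v$ be the first half. Let $P_v$ consist of the $g$ elements of smallest rank in $(P\cap M)\setminus D_v$, or of all of them if there are fewer. Put $J=\{0,1,2,4,\dots,g\}$, and let $\lambda(z)$ be the number of members of $J$ greater than $z$.

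For every $e\in Y\cup(M\setminus D_v)$ and every $z\in J$ with $z\le|(P\cap Y)\setminus\{e\}|$, there is a move $(e,z)$. It has penalty $\lambda(z)$, and its sets are

$$\{e\}\cup P_v\cup Z,\qquad Z\subseteq(P\cap Y)\setminus\{e\},\quad|Z|=z.$$

**Listening nodes** observe a critical element. Let $f_v(\Sigma)$ be the element of $M\setminus D_v$ that comes first in $\Sigma$. Select a half $B_v$ such that the orders with $f_v(\Sigma)\in B_v$ have total weight at most $\Phi/2$. This is possible because the halves are disjoint.

For every $e\in Y\cup(M\setminus D_v)$, there is a move with the single set $\{e\}$.

- If $e\in B_v$, the penalty is $0$. In the child, every order with $f_v(\Sigma)\notin B_v$ gets counter $\infty$.
- If $e\notin B_v$, the penalty is $1$. In the child, every order with a finite counter whose window does not contain $e$ has its counter increased by $1$.

The first case is needed because an element of $B_v$ may lie in many signatures, so the set taken need not identify it.

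Since $|J|=L/2+2\le L$, these rules meet the requirements of Section 4.1. Fix splits and signatures as in Lemma 3.

## 4.3 The instance and its analysis

The instance consists of the following sets:

- all the sets of all the moves, signatures included;
- the *decoys* $\{x\}\cup Z$, for all $x\in X$ and all $Z\subseteq Y$ with $|Z|=\alpha$;
- a partition of $X$ into $\lceil|X|/\alpha\rceil$ sets of size at most $\alpha$;
- a partition of $Y\cup M$ into at most $\lceil n/g\rceil$ sets of size at most $g$.

Every set has size at most $150g\le\Delta$. The two partitions form a cover, so by (8),

$$k^*\le3n/g+2\le4n/g\le8\cdot10^5HL.\tag{14}$$

**Lemma 4.** *Run* LGREEDY *in any order $\Sigma^*\in\Pi$, with any tie-breaking. The first $d$ critical elements of $Y\cup M$ are covered by sets of the successive moves of a root-to-leaf path. The last of these elements arrives at a position greater than $Hw$.*

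**Proof.** *The run follows a path.* Suppose that the covered part of $M$ is $D_v$ for an internal node $v$, as it is initially. Sets meeting $X$ avoid $M$, so this remains true until the next critical element $e\in Y\cup M$. Such an element exists because $D_v\ne M$.

Some set of $v$ contains $e$ and is entirely uncovered. At a sweeping node this is the set of the move $(e,0)$, and at a listening node it is the set of the move for $e$. Its gain exceeds $s_v-L\ge149g$. It therefore beats the decoys and the partition sets, and by Lemma 3 it beats the sets of all other nodes. Hence LGREEDY takes a set of some move at $v$. The covered part of $M$ becomes $D_{v'}$, where $v'$ is the corresponding child.

*Sweeping covers all popular elements.* Each sweeping step covers $g$ new elements of $P\cap M$, or all that remain. By (13), $4L$ steps suffice for these.

Suppose that $y>0$ elements of $P\cap Y$ are uncovered when the critical element $e$ of a sweeping step arrives. We claim that the step covers at least $\min\{g,y/2\}$ of them. This is clear if $e$ is the only one. Otherwise, let $y'\ge1$ be the number of them other than $e$, and let $z$ be the largest member of $J$ not exceeding $y'$. Then

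$$z\ge\min\{g,(y'+1)/2\}\ge\min\{g,y/2\}.$$

The move $(e,z)$ has an entirely uncovered set, of gain $s_v-\lambda(z)$. The set actually taken belongs to some move $(e',z')$. It has size $s_v-\lambda(z')$ and gain at least $s_v-\lambda(z)$. Put $i=\lambda(z)-\lambda(z')$. Then $i\ge0$, we have $z'=2^iz$, and at most $i$ elements of the set were already covered. The set therefore covers at least $2^iz-i\ge z$ new elements of $P\cap Y$, proving the claim.

By (13), at most $4L$ steps of a round cover $g$ or more new elements of $P\cap Y$. Every other step at least halves $y$, and initially $y\le n<2^L$. So $5L$ steps suffice, and all of $P$ is covered when the listening node is reached.

*Listening reduces the total weight.* We show that each listening step multiplies $\Phi$ by at most $5/8$. We also show that $c(\Sigma^*)$ stays finite and that the current position always exceeds $c(\Sigma^*)w$. Both of these hold at the first arrival. Let $e$ be the critical element at a listening node $v$.

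Suppose that $e\in B_v$. Its move has penalty $0$ and an entirely uncovered set, so the move actually followed also has penalty $0$. By the choice of $B_v$, the total weight is at least halved. All earlier arrivals are covered, so $f_v(\Sigma^*)=e$, and the counter of $\Sigma^*$ is unchanged.

Suppose that $e\notin B_v$. All signatures at $v$ lie in $B_v$, so the only set of $v$ containing $e$ is that of its own move. Since $e$ is uncovered, it is not popular. Thus orders of total weight at least $3\Phi/4$ have their weights halved, and the new total is at most $5\Phi/8$. If the counter of $\Sigma^*$ increases from $c$ to $c+1$, then $e$ comes after position $cw$ and is outside the window of $\Sigma^*$. So it comes after position $(c+1)w$, as required.

After the $3H$ rounds,

$$2^{-c(\Sigma^*)}\le\Phi\le2^H(5/8)^{3H}\le2^{-H}.$$

Hence $c(\Sigma^*)\ge H$, and the current position exceeds $Hw$. ∎

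**Proof of Theorem 3.** Consider the first $Hw$ arrivals of any order in $\Pi$. By Lemma 4 and (7), the sets taken for critical elements of $Y\cup M$ during this period cover at most $150gd\le n/25$ elements. None of these elements is in $X$.

Suppose that fewer than $\alpha$ elements of $Y$ are uncovered at some time in this period. Then decoys have covered at least $n/3-n/25-\alpha\ge n/4$ elements of $Y$. So at least $n/(4\alpha)\ge\alpha HL/2$ decoys have been taken.

Otherwise, every critical element of $X$ in this period lies in a decoy of gain $\alpha+1$. This beats its partition set, so LGREEDY takes a decoy, which covers no other element of $X$. Hence every element of $X$ arriving in this period is critical. By (8), at least $\alpha HL/2$ sets are taken.

In both cases, (14) shows that the ratio is at least $\alpha/(1.6\cdot10^6)$. Since $\alpha^2>\Delta/600$, the theorem follows. ∎

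**Corollary 1.** *The bounds (1) and (2) hold. In particular, for fixed $h\ge0$,*

$$\rho\big(n,\lceil n^h\rceil\big)=\begin{cases}n^{(1-h)/2+o(1)}&\text{if }h<1/2,\\ \Theta(\log n)&\text{if }h>1/2.\end{cases}$$

**Proof.** For the lower bound in (1), take $a=\gamma/2$ and $\Delta=\lfloor\gamma n/(H\log n)\rfloor$. Then $\Delta\ge2$ and $H\le\gamma n/(\Delta\log\Delta)$. Moreover,

$$\frac{\gamma\Delta}{\log^2\Delta}\ge\frac{\gamma^2n}{2H\log^3n}\ge H,$$

so Theorem 3 applies. The upper bound in (1) follows from (3) if $H<\log n$, and from Theorem 1 with $t=\lfloor H/\log n\rfloor$ otherwise. Finally, (2) follows from Theorem 2 and Proposition 1. ∎

For small sets, randomness below the threshold improves on the worst-order bound $\sqrt{2\Delta}$ by at most a constant factor. The following is immediate from (3) and Theorems 2 and 3.

**Corollary 2.** *Let $2\le\Delta\le\sqrt n$. If $1\le H\le\gamma\Delta/\log^2\Delta$, then $\rho(n,\Delta,H)=\Theta(\sqrt\Delta)$. If $H\ge(4\Delta+2)\log(n+1)$, then $\rho(n,\Delta,H)\le\ln\Delta+4$.*

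# 5 Other models of limited randomness

## 5.1 Entropy and limited independence

Theorem 3 defeats every order of a family at once, so it also applies to non-uniform distributions. Call a random order *$t$-wise uniform* if the positions of any $t$ elements are jointly distributed as in a uniform order.

**Proposition 2.** *Let $H$ be an integer with $1\le H\le a\sqrt n/\log^{3/2}n$. For every random order of Shannon entropy at most $H/2$, there is an instance on which* LGREEDY *has expected ratio $\Omega(\sqrt{n/(H\log n)})$. Moreover, for large $n$ and some $t=\Omega(\sqrt n/\log^{5/2}n)$, there are a $t$-wise uniform order and an instance on which the ratio is $\Omega(n^{1/4})$ with probability one.*

**Proof.** At most $2^H$ orders have probability at least $2^{-H}$. By Markov's inequality applied to $\log(1/\Pr[\Sigma])$, their total probability is at least $1/2$. Apply Theorem 3 to these orders, with $\Delta$ as in Corollary 1.

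Being $t$-wise uniform prescribes the probabilities of at most $n^{2t}$ events. By Carathéodory's theorem, some $t$-wise uniform distribution is supported on at most $n^{2t}+1$ orders. Take $H=\lfloor a\sqrt n/\log^{3/2}n\rfloor$ and $t=\lfloor(H-1)/(2\log n)\rfloor$, and apply Theorem 3 to this support in the same way. ∎

## 5.2 Instances with few sets

The instances behind (1) have superpolynomially many sets. When the family has superpolynomial size, this cannot be avoided.

**Proposition 3.** *For every $m$, there is a family of $n^3m$ orders over which* LGREEDY *has mean ratio at most $\ln n+3$ on every instance with at most $m$ sets.*

**Proof.** After padding with empty sets, there are at most $2^{nm}$ such instances. Draw $n^3m$ independent uniform orders. For each instance, the sample mean exceeds $\bar k(\mathcal S)+1$ with probability at most $\exp(-2nm)$. A union bound and Lemma 1 finish the proof. ∎

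# 6 Conclusions

With a fixed numbering for ties and no restriction on the number of sets, $n^{1/2+o(1)}$ random bits in the arrival order are necessary and sufficient for LGREEDY to have a logarithmic ratio. Below this threshold, the best ratio with $H$ bits is $\sqrt{n/H}$ up to logarithmic factors.

Three questions remain. Our bounds locate the threshold only within a factor $O(\log^3n)$. The family of Theorem 2 comes from a probabilistic argument, and we do not know an explicit one of comparable size. Finally, our lower bound concerns LGREEDY only. In the model of [3], covered elements also arrive with the name of a set, and an algorithm that sometimes takes these sets might need less randomness in the order.
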